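# A Short Proof of Optimal Affirmative Steering for Exact Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A data distribution is *ideal* if its Bayes optimal classifier is exactly fair for every choice of misclassification costs. Sharma, Deshpande, Bhattacharyya and Shah steer Gaussian data to an ideal distribution by changing one group. Their main theorem says that the KL-divergence of this change can be minimized efficiently under certain parametric constraints. We give a short proof. The constraints say that the two groups have the same law after standardization. Fairness then follows from independence, and the divergence becomes a convex quadratic minus a log-determinant.

The constraints can be read in two ways. For the system written out in the original proof, we prove the theorem for all inputs. If that system is also imposed with the two class labels exchanged, the same proof works for almost all inputs. We show that this second program is NP-hard in the worst case.

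## 1 Introduction

A classifier trained on biased data tends to reproduce the bias. Fair pre-processing responds by changing the data as little as possible before training. Kamiran and Calders [2] reweigh examples so that the label becomes independent of the group. Calmon et al. [3] optimize a randomized transformation of the data under fairness and distortion constraints. Dutta et al. [4] seek nearby distributions on which fairness and accuracy agree, measuring both through Chernoff information.

Sharma et al. [1] ask for exact fairness of every cost-sensitive Bayes optimal classifier, and give sufficient conditions for it when the subgroups are Gaussian. Their main theorem [1, Theorem 4.1] concerns *affirmative action*, in which only the underprivileged group changes. It states that the nearest distribution satisfying these conditions can be found efficiently.

Their proof, the only earlier one we know, obtains fairness by expanding Gaussian likelihood ratios in standardized coordinates. For the optimization, it introduces a matrix $\Gamma=\tilde\Sigma_{i0}^{1/2}\tilde\Sigma_{i1}^{-1/2}$, assumed positive semidefinite and common to both classes. It splits the program in two, solves for the means as functions of $\Gamma$, substitutes back, and argues convexity in $\Gamma$ through trace identities. The assumption on $\Gamma$ also excludes feasible points, because $\Gamma$ is symmetric only when the two covariance matrices commute.

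We keep the standardization of [1] and apply it to the constraints themselves. This describes the whole feasible set by one vector and one positive definite matrix, and makes the other steps unnecessary. Convexity of the KL-divergence in a mean and a scale matrix is a known idea from variational inference. See Challis and Barber [5] and Titsias and Lázaro-Gredilla [6], and Domke [7] for strong convexity. We use their argument and include it in full.

### 1.1 Our Results

- We show that the parametric conditions of [1] express independence from the group. This proves exact fairness without computing a likelihood ratio (Proposition 3.1).
- We prove the affirmative action theorem for the program written out in its proof in [1], with arbitrary means and covariances and an explicit running time (Theorem 4.1). The univariate closed form follows (Corollary 4.2).
- The statement in [1] can also be read as imposing the constraints for both orders of the two classes. Our solution is at least as close to the data as any solution of that program. We solve that program itself for almost all inputs (Proposition 4.3). We do not solve it for all inputs, and we prove that doing so is NP-hard (Proposition 4.4).

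The proof of the main theorem consists of Appendix A and Appendix B.1. Appendix C is needed only for the last item.

## 2 Problem Setup and Preliminaries

We follow the notation of [1]. A distribution $D$ generates features $X\in\mathbb R^d$, a label $Y$ and a group $A$, where $Y$ and $A$ take finitely many values. We write $q_{ia}=\Pr(Y=i,A=a)>0$. Given $Y=i$ and $A=a$, the features have law $P_{ia}=\mathcal N(\mu_{ia},\Sigma_{ia})$, with $\Sigma_{ia}\succ0$ and density $p_{ia}$. The notation $B\succ0$ includes symmetry, and matrix square roots are positive definite.

**Definition 2.1.** A prediction $\hat Y=h(X,A)$ satisfies *demographic parity* if it is independent of $A$. It satisfies *equal opportunity* if, for each $y$, the probability $\Pr(\hat Y=y\mid Y=y,A=a)$ does not depend on $a$. It satisfies *equalized odds* if it is independent of $A$ given $Y$ [8].

Let $\eta_j(x,a)=\Pr(Y=j\mid X=x,A=a)$. For a cost matrix $(c_{yj})$, the group-aware *Bayes optimal classifier* predicts a label $y$ minimizing $\sum_j c_{yj}\eta_j(x,a)$. Ties are broken by a fixed order on the labels.

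We use the convexity of $-\log\det$ on positive definite matrices, and the following standard guarantee.

**Fact 2.2** (Ellipsoid method [9, Section 2.2]). Let $\mathcal K\subset\mathbb R^n$ be a convex body that contains a ball of radius $r$ and lies in a given ball of radius $R$. Let $f:\mathcal K\to[0,\Delta]$ be continuous and convex, and let $0<\varepsilon<\Delta$. Then $O(n^2\log(2\Delta R/(r\varepsilon)))$ iterations find a point of $\mathcal K$ at which $f\le\min_{\mathcal K}f+\varepsilon$. An iteration uses $O(n^2)$ operations, one separation query for $\mathcal K$, and at most one value and subgradient of $f$.

Our running times count real arithmetic operations, with logarithms and symmetric eigendecompositions as subroutines.

## 3 Ideal Distributions and Standardization

As in [1], a distribution is *ideal* for a fairness criterion if its Bayes optimal classifier satisfies the criterion for every cost matrix. For a class $i$, consider the condition

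$$
\Sigma_{ia}^{-1/2}(\mu_{ia}-\mu_{ja})\quad\text{and}\quad \Sigma_{ia}^{1/2}\Sigma_{ja}^{-1}\Sigma_{ia}^{1/2}\quad\text{do not depend on }a,\text{ for every class }j. \tag{$C_i$}
$$

Proposition 3.2 of [1] assumes $(C_i)$ for every $i$. One class is enough.

**Proposition 3.1.** *Fix a class $i$ and let $Z=\Sigma_{iA}^{-1/2}(X-\mu_{iA})$.*

1. *Condition $(C_i)$ holds if and only if $Z$ is independent of $A$ given $Y$.*
2. *If $(C_i)$ holds and the ratios $q_{ja}/q_{ia}$ do not depend on $a$, then $D$ is ideal for all three criteria of Definition 2.1.*

The proof is in Appendix A.

## 4 Finding the Nearest Distribution

From now on, labels and groups are binary. We keep the law of $(Y,A)$ and the features of group $1$, and replace $P_{i0}$ by $\tilde P_{i0}=\mathcal N(\tilde\mu_{i0},\tilde\Sigma_{i0})$ for $i=0,1$. Call the result $\tilde D$. The program written out in the proof of [1, Theorem 4.1] is

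$$
\begin{aligned}
\text{minimize}\quad & D_{\mathrm{KL}}(\tilde D\,\|\,D)\\
\text{subject to}\quad & \tilde\Sigma_{10}^{-1/2}(\tilde\mu_{10}-\tilde\mu_{00})=\Sigma_{11}^{-1/2}(\mu_{11}-\mu_{01}),\\
& \tilde\Sigma_{10}^{1/2}\tilde\Sigma_{00}^{-1}\tilde\Sigma_{10}^{1/2}=\Sigma_{11}^{1/2}\Sigma_{01}^{-1}\Sigma_{11}^{1/2}.
\end{aligned}\tag{P}
$$

Its constraints are exactly $(C_1)$ for $\tilde D$. We write $\delta_a=\mu_{1a}-\mu_{0a}$. We fix an upper bound $\kappa\ge2$ on all of $1/q_{ia}$, $\|\mu_{ia}\|$, $\|\Sigma_{ia}\|$ and $\|\Sigma_{ia}^{-1}\|$.

### 4.1 Affirmative Action

**Theorem 4.1.** *Suppose $q_{10}/q_{00}=q_{11}/q_{01}$. Then (P) has a unique minimizer. For $\varepsilon\in(0,1)$, an exactly feasible $\tilde D$ whose divergence is within $\varepsilon$ of the minimum can be computed in time polynomial in $d$, $\log\kappa$ and $\log(1/\varepsilon)$. On every feasible $\tilde D$, and for every cost matrix, the Bayes optimal classifier satisfies equal opportunity, equalized odds and demographic parity.*

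The proof is in Appendix B.1. It shows that the feasible distributions arise by standardizing group $1$ and applying a map $z\mapsto m+Bz$ with $B\succ0$, and that the objective is convex in $(m,B)$. In one dimension we recover the closed form of [1, Corollary 4.2].

**Corollary 4.2.** *Let $d=1$ and $\Sigma_{ia}=\sigma_{ia}^2$. Put $\omega_i=q_{i0}/\sigma_{i0}^2$ and $\omega=\omega_0\omega_1/(\omega_0+\omega_1)$. Let $\gamma$ be the positive root of*

$$
(\omega\delta_1^2+\omega_0\sigma_{01}^2+\omega_1\sigma_{11}^2)\gamma^2-\omega\delta_0\delta_1\gamma-(q_{00}+q_{10})=0 .
$$

*The minimizer of (P) is*

$$
\tilde\sigma_{i0}=\gamma\sigma_{i1},\qquad
\tilde\mu_{10}=\frac{\omega_0(\mu_{00}+\gamma\delta_1)+\omega_1\mu_{10}}{\omega_0+\omega_1},\qquad
\tilde\mu_{00}=\tilde\mu_{10}-\gamma\delta_1 .
$$

### 4.2 Imposing Both Orders of the Classes

The statement of [1, Theorem 4.1] refers to conditions quantified over all ordered pairs of classes. Read literally, it adds $(C_0)$ to the constraints of (P). Call the resulting program (P′).

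By Proposition 3.1, the extra constraints are not needed for fairness, and they cannot decrease the minimum. So for every input, Theorem 4.1 gives an ideal distribution that is at least as close to $D$, up to $\varepsilon$, as any feasible point of (P′). Usually (P′) itself can be solved in the same way.

**Proposition 4.3.** *Suppose that one of the following holds:*

1. *the vectors $(\Sigma_{11}\Sigma_{01}^{-1})^k\delta_1$, $0\le k<d$, span $\mathbb R^d$;*
2. *the matrices $\Sigma_{01}$ and $\Sigma_{11}$ commute.*

*Then (P′) is (P) with the added constraint that $B\,\Sigma_{11}^{-1/2}\Sigma_{01}^{1/2}$ be symmetric, which is linear in $B=\tilde\Sigma_{10}^{1/2}$. All conclusions of Theorem 4.1 then hold for (P′).*

The first condition holds for Lebesgue almost all parameters. The second covers the univariate, diagonal and homoskedastic models. Some restriction is necessary unless $\mathsf P=\mathsf{NP}$.

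**Proposition 4.4.** *It is NP-hard to approximate the optimal value of (P′) within additive error $1$, even for rational parameters with all $q_{ia}=1/4$.*

Both propositions are proved in Appendix C.

## 5 Discussion and Future Work

Writing the constraints as an equality of standardized laws gives both the fairness guarantee and the convexity. We use the ellipsoid method only to state a running time. The program is a log-determinant problem, for which interior-point methods [10] are the natural choice in practice.

The constraints of [1] are sufficient for a distribution to be ideal, but not necessary. The argument in Appendix A applies whenever group $0$ is any invertible affine image of group $1$. The objective is not convex over all invertible matrices, and we leave the complexity of that larger problem open.

## Appendix A: Proofs for Section 3

**Proof of Proposition 3.1.** Given $Y=j$ and $A=a$, the vector $Z$ is Gaussian with mean $\Sigma_{ia}^{-1/2}(\mu_{ja}-\mu_{ia})$ and inverse covariance $\Sigma_{ia}^{1/2}\Sigma_{ja}^{-1}\Sigma_{ia}^{1/2}$. This proves part 1.

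In part 2, the condition on the $q_{ja}$ says that $Y$ is independent of $A$. By part 1, the pair $(Z,Y)$ is then independent of $A$. Since $(X,A)$ and $(Z,A)$ determine each other,

$$
\eta_j(X,A)=\Pr(Y=j\mid Z,A)=\Pr(Y=j\mid Z)\quad\text{almost surely.}
$$

So for any costs, the Bayes optimal prediction $\hat Y$ is a function of $Z$. Hence $(\hat Y,Y)$ is independent of $A$, which implies all three criteria. ∎

## Appendix B: Proofs for Section 4.1

### B.1 Proof of Theorem 4.1

Every feasible $\tilde D$ is fair by Proposition 3.1(2). It remains to solve (P).

**The feasible set.** Let $Z_i\sim\mathcal N(z_i,K_i)$ have the law of $\Sigma_{11}^{-1/2}(X-\mu_{11})$ given $Y=i$ and $A=1$. Thus

$$
z_i=\Sigma_{11}^{-1/2}(\mu_{i1}-\mu_{11}),\qquad K_i=\Sigma_{11}^{-1/2}\Sigma_{i1}\Sigma_{11}^{-1/2},
$$

and $Z_1\sim\mathcal N(0,I)$. Put $m=\tilde\mu_{10}$ and $B=\tilde\Sigma_{10}^{1/2}$. By Proposition 3.1(1), $\tilde D$ is feasible exactly when $\tilde P_{i0}$ is the law of $m+BZ_i$ for both $i$, that is,

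$$
\tilde\mu_{i0}=m+Bz_i,\qquad \tilde\Sigma_{i0}=BK_iB. \tag{1}
$$

Since $z_1=0$ and $K_1=I$, equation (1) is a bijection between the pairs $(m,B)$ with $B\succ0$ and the feasible distributions.

**The objective.** By the chain rule, $D_{\mathrm{KL}}(\tilde D\|D)=\sum_i q_{i0}D_{\mathrm{KL}}(\tilde P_{i0}\|P_{i0})$. If $g_i$ is the density of $Z_i$, a change of variables gives

$$
D_{\mathrm{KL}}(\tilde P_{i0}\|P_{i0})=\mathbb E\log g_i(Z_i)-\log\det B-\mathbb E\log p_{i0}(m+BZ_i).
$$

So the objective is

$$
F(m,B)=\frac12\sum_{i=0}^1 q_{i0}\,\mathbb E\big\|\Sigma_{i0}^{-1/2}(m+BZ_i-\mu_{i0})\big\|^2-(q_{00}+q_{10})\log\det B+F_0, \tag{2}
$$

with the constant $F_0=\frac12\sum_i q_{i0}(\log\det(\Sigma_{i0}K_i^{-1})-d)$.

Each expectation in (2) averages squared norms of affine functions of $(m,B)$. It is therefore a convex quadratic, namely

$$
\|\Sigma_{i0}^{-1/2}(m+Bz_i-\mu_{i0})\|^2+\operatorname{tr}(\Sigma_{i0}^{-1}BK_iB).
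$$

Hence $F$ is convex. The term $i=1$ makes it $\kappa^{-2}$-strongly convex in the norm $(\|m\|^2+\|B\|_F^2)^{1/2}$. Also $F\to\infty$ as $B$ approaches a singular matrix. So $F$ has compact sublevel sets and a unique minimizer $w^*$.

**Running time.** Let $w_0=(\mu_{11},\Sigma_{11}^{1/2})$ and $r=1/(2\sqrt\kappa)$. Within distance $r$ of $w_0$ we have $rI\preceq B\preceq2\sqrt\kappa\,I$ and $\|m+Bz_i-\mu_{i0}\|\le7\kappa^2$. As $\|K_i^{\pm1}\|\le\kappa^2$, equation (2) gives $F\le\Delta:=30d\kappa^5$ on this ball. So $\mathcal K=\{F\le\Delta\}$ contains the ball. By strong convexity and $F\ge0$, the set $\mathcal K$ lies within $\kappa\sqrt{2\Delta}$ of $w^*$, and hence within $R=2\kappa\sqrt{2\Delta}$ of $w_0$.

A point outside $\mathcal K$ is separated from it by $\nabla F$ if $B\succ0$, and otherwise by $vv^T$ for a unit vector $v$ with $v^TBv\le0$. Fact 2.2 now finds an $\varepsilon$-optimal pair $(m,B)$ in $O(d^4\log(d\kappa/\varepsilon))$ iterations, each of cost polynomial in $d$. Equation (1) turns this pair into an exactly feasible $\tilde D$. ∎

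### B.2 Proof of Corollary 4.2

Write $B=\gamma\sigma_{11}$. Then (1) gives $\tilde\sigma_{i0}=\gamma\sigma_{i1}$ and $\tilde\mu_{00}=m-\gamma\delta_1$. The part of (2) that involves $m$ is

$$
\tfrac12\omega_0(m-\gamma\delta_1-\mu_{00})^2+\tfrac12\omega_1(m-\mu_{10})^2 ,
$$

which is least at the stated weighted average. Up to a constant, what remains of (2) is

$$
\tfrac12\omega(\gamma\delta_1-\delta_0)^2+\tfrac12(\omega_0\sigma_{01}^2+\omega_1\sigma_{11}^2)\gamma^2-(q_{00}+q_{10})\log\gamma .
$$

Setting the derivative to zero gives the stated quadratic. Its leading coefficient is positive and its constant term is negative, so it has exactly one positive root. ∎

## Appendix C: Proofs for Section 4.2

Put

$$
S_i=\Sigma_{i1}^{1/2},\quad B_i=\tilde\Sigma_{i0}^{1/2},\quad N=S_0^{-1}S_1,\quad M=B_0^{-1}B_1,\quad u=S_0^{-1}\delta_1,\quad \tilde\delta=\tilde\mu_{10}-\tilde\mu_{00}.
$$

A product of two positive definite matrices is similar to a positive definite matrix, so $M$ and $N$ have positive eigenvalues.

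**Lemma C.1.** *The distribution $\tilde D$ is feasible for (P′) if and only if $\tilde\delta=B_0u$ and the matrix $U=MN^{-1}$ is orthogonal, commutes with $NN^T$, and fixes $u$.*

*Proof.* The covariance equation of $(C_1)$ is $M^TM=N^TN$, which says that $U$ is orthogonal. The inverse of the covariance equation of $(C_0)$ is $MM^T=NN^T$, which then says that $U$ commutes with $NN^T$. The mean equation of $(C_0)$ is $\tilde\delta=B_0u$. Given this, the mean equation of $(C_1)$ is $M^{-1}u=N^{-1}u$, that is, $Uu=u$. ∎

### C.1 Proof of Proposition 4.3

Let $\tilde D$ be feasible for (P′). Under the first condition, $U$ fixes the vectors

$$
(NN^T)^ku=S_0^{-1}(\Sigma_{11}\Sigma_{01}^{-1})^k\delta_1 ,
$$

which span $\mathbb R^d$. So $M=N$. Under the second condition, $N\succ0$ and $M^TM=N^2=MM^T$. Then $M$ is normal with positive eigenvalues, so $M\succ0$, and again $M=N$. In both cases $BN^{-1}=B_0$ is symmetric, where $B=B_1$.

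Conversely, suppose (1) holds and $B'=BN^{-1}$ is symmetric. Then $B^{-1/2}B'B^{-1/2}$ is similar to $N^{-1}$, so $B'\succ0$. Moreover

$$
B'^2=BN^{-1}N^{-T}B=BK_0B=\tilde\Sigma_{00}.
$$

Thus $B'=B_0$ and $U=I$. Also $\tilde\delta=-Bz_0=BN^{-1}u=B_0u$, so $\tilde D$ is feasible by Lemma C.1.

The added constraint defines a linear subspace, which contains $w_0$ because $S_1N^{-1}=S_0$. The argument of Appendix B.1 applies unchanged within this subspace. ∎

The first condition says that a determinant, which is a rational function of the parameters, is nonzero. That function does not vanish identically: take $\Sigma_{11}\Sigma_{01}^{-1}$ diagonal with distinct entries and $\delta_1=(1,\dots,1)^T$. So the condition holds almost everywhere.

### C.2 Proof of Proposition 4.4

We encode truth values in the freedom that Lemma C.1 leaves to $U$. Let

$$
U_\theta=\begin{pmatrix}1&0&0\\0&\cos\theta&-\sin\theta\\0&\sin\theta&\cos\theta\end{pmatrix},\qquad
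G_\theta=U_\theta\cdot\frac15\begin{pmatrix}27&-36&0\\4&3&0\\0&0&5\end{pmatrix}.
$$

Then $G_\theta G_\theta^T=\operatorname{diag}(81,1,1)$ and $\det G_\theta=9$. Call $B\succ0$ a *$\theta$-block* if $BG_\theta\succ0$. Define $\phi$ by $\cos\phi=24/25$ and $\sin\phi=7/25$.

**Lemma C.2.**

1. *There are a rational $\phi$-block $B_+$ and a rational $(-\phi)$-block $B_-$, with first columns $(1,-7,7)$ and $(1,-7,-7)$ respectively, and with determinant $49/25$.*
2. *Let $x$ be the first column of a $\theta$-block, for any $\theta$. If $|x_1-1|\le0.01$ and $|x_2+7|\le0.01$, then $|x_3|>3$.*

*Proof.* For part 1, take

$$
B_+=\frac1{25}\begin{pmatrix}25&-175&175\\-175&1338&-1491\\175&-1491&1862\end{pmatrix},\qquad
B_+G_\phi=\frac1{125}\begin{pmatrix}199&-1257&1085\\-1257&8901&-9030\\1085&-9030&11025\end{pmatrix}.
$$

The leading principal minors of $B_+$ are $1$, $113/25$ and $49/25$. Those of $125B_+G_\phi$ are $199$, $191250$ and $34453125$. With $J=\operatorname{diag}(1,1,-1)$ we have $JG_\phi J=G_{-\phi}$, so we may take $B_-=JB_+J$.

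For part 2, let $B$ be the block, and write $G=G_\theta$ and $c=\cos\theta$. The eigenvalues of $G=B^{-1}(BG)$ are positive. Their elementary symmetric functions are

$$
s_1=(27+8c)/5,\qquad s_2=(3+72c)/5,\qquad s_3=9 .
$$

The inequalities $s_2>0$ and $s_2^2\ge3s_1s_3$ give $c>-1/24$ and $576c^2-72c-404\ge0$. This convex quadratic is negative at $-1/24$ and at $9/10$. Hence $c>9/10$ and $16|\sin\theta|<7$.

Since $G^TB=BG$,

$$
B\big(G-3I+\tfrac94G^{-1}\big)=\big(G-\tfrac32I\big)^T B(BG)^{-1}B\,\big(G-\tfrac32I\big)\succeq0 .
$$

The first columns of $G$ and $G^{-1}$ are $(27,4c,4\sin\theta)/5$ and $(3,-4,0)/45$. The top left entry of the last display therefore gives

$$
51x_1+(16c-4)x_2+16x_3\sin\theta\ge0 .
$$

So $7|x_3|\ge10.4\cdot6.99-51\cdot1.01>21$. ∎

**The instance.** We reduce from 3SAT with three literals per clause, which is NP-complete [11]. Take a formula with $n$ variables and $p$ clauses, and let $d=3n+p$. Split $\mathbb R^d$ into blocks numbered $1,\dots,n+p$. The first $n$ have size three and the rest have size one. Let $e$ be the vector with a $1$ in the first coordinate of each block and zeros elsewhere. Let $L$ be an integer to be chosen below.

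For group $1$, take $N$ and $S_0$ block diagonal. Their $k$-th blocks are $10^kG_\phi$ and $B_+$ for $k\le n$, and $10^k$ and $1$ for $k>n$. Then $S_1=S_0N\succ0$. Set $\Sigma_{i1}=S_i^2$, $\mu_{01}=0$ and $\mu_{11}=LS_0e$, so that $u=Le$.

Write the blocks of $x\in\mathbb R^d$ as $(\alpha_k,\beta_k,t_k)$ for the variables and $y_\ell$ for the clauses. Let $T_\ell$ be the sum, over the literals of clause $\ell$, of $t_k$ for a positive literal and $-t_k$ for a negated one. Define the *residuals* of $x$ to be the numbers

$$
\alpha_k-1,\qquad \beta_k+7,\qquad T_\ell+8-y_\ell .
$$

They are the coordinates of $Q(x-x^\circ)$, where $Q$ is an integer matrix with entries in $[-3,3]$ and $x^\circ$ has blocks $(1,-7,0)$ and $8$.

For group $0$, put $H=Q^TQ+(10^{-8}/d)I$. Set $\Sigma_{00}=\Sigma_{10}=H^{-1}$, $\mu_{00}=0$ and $\mu_{10}=Lx^\circ$. Take all $q_{ia}=1/4$.

By Lemma C.1, a feasible point has $\tilde\delta=Lx$ with $x=B_0e$. Translating both new means by the same vector preserves feasibility. After the best translation, the divergence is

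$$
\frac{L^2}{16}(x-x^\circ)^TH(x-x^\circ)+V,\qquad
V=\frac18\sum_{i=0}^1\big(\operatorname{tr}(HB_i^2)-\log\det(HB_i^2)-d\big)\ge0 . \tag{3}
$$

**Satisfiable formulas.** Fix a satisfying assignment. We take $B_0$ and $U$ block diagonal, as follows.

- For a true variable, their blocks are $B_+$ and $I$.
- For a false variable, their blocks are $B_-$ and $U_{-2\phi}$.
- For clause $\ell$, their blocks are $T_\ell+8\in\{1,15,29\}$ and $1$.

Then $B_0\succ0$ and $B_1=B_0UN\succ0$, and Lemma C.1 gives a feasible point. All residuals of $x=B_0e$ vanish, and $\|x-x^\circ\|^2\le441d$. So the quadratic form in (3) is less than $5\cdot10^{-6}$.

The entries of $B_0$ and $B_1$ are at most $10^{d+3}$ in absolute value, their determinants are at least $1$, and $\det H\ge(10^{-8}/d)^d$. So $V\le V_0$ for a positive integer $V_0$ with polynomially many bits, computable from $d$ alone. Choose $L=2000V_0$. The optimal value is then at most $10^{-5}L^2/16$.

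**Unsatisfiable formulas.** Consider any feasible point. Different blocks of $NN^T$ have disjoint spectra, so $U$ is block diagonal. Since $Ue=e$, each block of $U$ fixes its first coordinate vector. Since $M=UN$ has positive eigenvalues, each block of $U$ has determinant $1$. Thus the $k$-th block $M_k$ of $M$ is $10^kG_{\theta_k}$ for some $\theta_k$ if $k\le n$, and is $10^k$ otherwise.

The singular values of $M_k$, and hence its eigenvalues, lie in $[10^k,9\cdot10^k]$. These intervals are disjoint. Symmetry of $B_1=B_0M$ gives $(B_0)_{kj}M_j=M_k^T(B_0)_{kj}$, which forces $(B_0)_{kj}=0$ for $k\ne j$. So for $x=B_0e$, each $(\alpha_k,\beta_k,t_k)$ is the first column of a $\theta_k$-block, and each $y_\ell$ is positive.

Suppose every residual is at most $0.01$ in absolute value. Lemma C.2 gives $|t_k|>3$ for all $k$. The assignment given by the signs of the $t_k$ violates some clause $\ell$. For this clause $T_\ell<-9$, so its residual is less than $-1$, a contradiction. Hence $\|Q(x-x^\circ)\|^2>10^{-4}$, and by (3) the optimal value is at least $10^{-4}L^2/16$.

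The bounds in the two cases differ by more than $2$, and the instance is rational and computable in polynomial time. An estimate of the optimal value within additive error $1$ therefore decides satisfiability. ∎
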